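# The Approximability of Diverse Why-Provenance for Datalog Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Why-provenance explains an answer to a Datalog query by the sets of database facts used in its derivations. Calautti, Milani and Pieris recently studied the problem of choosing $k$ such explanations so as to maximize the sum of their pairwise distances. They proved that it is NP-hard in data complexity when $k$ is part of the input, and gave a 2-approximation that calls an integer programming solver. We determine what polynomial time can achieve without such a solver.

For arbitrary proof trees, every fixed query admits approximation ratio $O(n/\log n)$ on databases with $n$ facts, in time polynomial in $n$ and $k$. Under the Exponential Time Hypothesis this is optimal: for one linear query with two rules, and every fixed $k\ge 2$, no polynomial-time algorithm has ratio $o(n/\log n)$. Assuming only $\mathrm P\ne\mathrm{NP}$, ratio $n^{1-\varepsilon}$ is impossible for the same query. Relative to unambiguous proof trees, every ratio is then impossible for it, because deciding whether $k$ explanations exist is NP-hard.

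## 1 Introduction

Datalog adds recursion to select-project-join-union queries [1]. A user who wants to know why a tuple is an answer can be shown its *why-provenance* [6], which has one explanation for each set of facts that labels the leaves of some proof tree of the answer. Calautti et al. proved that recognizing an explanation is NP-complete in data complexity [7]. They also enumerated explanations with SAT solvers, concentrating on *unambiguous* proof trees, in which all occurrences of a fact have the same derivation [8].

An answer can have exponentially many explanations. Calautti, Milani and Pieris [9] therefore proposed to return a few that differ as much as possible:

> **PROBLEM:** DiverseWhyProvenance
>
> **INPUT:** A Datalog query, a database, an answer, and an integer $k>0$
>
> **OUTPUT:** $k$ distinct explanations whose pairwise symmetric differences have maximum total size, or **fail** if there are fewer than $k$ explanations

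They showed that the problem is NP-hard for a fixed query with one rule. They also obtained a 2-approximation by running the greedy algorithm analyzed in [5], with one call to an Integer Linear Programming (ILP) solver per step. With a similar optimization oracle, the framework of Hanaka et al. [15] reaches a $\max\{1-2/k,1/2\}$ fraction of the optimum.

These results leave polynomial-time approximability open. The algorithms need an oracle, and the hard query of [9] has only polynomially many explanations per answer. For that query, exhaustive search is polynomial for each fixed $k$, and the results of Cevallos, Eisenbrand and Zenklusen [10] give a polynomial-time approximation scheme for unbounded $k$. This leads to our first question.

***Question 1.*** *Is a good approximation possible in polynomial time, at least for a fixed query and a fixed $k$?*

It is not, unless $\mathrm P=\mathrm{NP}$. We give a linear query with two rules for which ratio $n^{1-\varepsilon}$ is NP-hard for every fixed $k\ge2$ and both classes of proof trees. Here $n$ is the number of database facts. One rule would not suffice, since the observations above apply to every single-rule query. For unambiguous proof trees, even deciding whether $k$ explanations exist is NP-hard for our query.

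Distinct explanations have distance between $1$ and $n$, so every feasible solution has ratio at most $n$. For arbitrary proof trees it remains to locate the threshold between $n^{1-\varepsilon}$ and $n$.

***Question 2.*** *What is the best polynomial-time ratio for arbitrary proof trees?*

Under the Exponential Time Hypothesis (ETH), the worst case over fixed queries is exactly of order $n/\log n$. For every fixed query and every constant $\gamma>0$, we achieve ratio $\gamma n/\log n$ on large databases, in time polynomial in $n$ and $k$. For our two-rule query, ratio $o(n/\log n)$ would refute ETH, already for $k=2$. This lower bound is the main technical contribution.

The minimum pairwise distance is suggested in [9] as the next diversity measure to study.

***Question 3.*** *Do these answers change if the sum is replaced by the minimum?*

For every fixed $k\ge2$, they do not.

Our proofs use several earlier ideas. Hardness of approximating the largest Hamming distance between solutions of Boolean constraints goes back to Crescenzi and Rossi [11]; see also [3]. Our $n^{1-\varepsilon}$ bound is in that spirit and rests on Zuckerman's theorem [23].

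The closest precedents for the sharp bound are Marx's inapproximability results for monotone and antimonotone circuits [19], from which we take the use of perfect hashing inside a monotone verifier, and Lin's use of character sums to create a gap from Clique [18]. We obtain nearly independent bits from quadratic characters, as in [2], and precede this step with a condenser, as in [4, 20]. The point of our combination is that it separates linear from logarithmic optima, losing only constant factors.

The algorithm combines Halldórsson's partitioning method [14] with the span computation used in equivalence tests for weighted automata [21, 22].

**Roadmap.** Sections 2 and 3 recall Datalog and why-provenance. Section 4 states the main results. Section 5 encodes automata and formulas as explanations, and Section 6 constructs the formulas behind the sharp lower bound. Section 7 presents the algorithm, and Section 8 concludes. All proofs are in the appendix.

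## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$. Logarithms have base 2, and algorithms are deterministic.

**Databases and Datalog Queries.** A *fact* is a relational atom whose arguments are constants, and a *database* is a finite set of facts. A *rule* has the form
$$R_0(\bar x_0)\ \text{:–}\ R_1(\bar x_1),\dots,R_r(\bar x_r),$$
where $r\ge1$, all arguments are variables, and each variable of the head $R_0(\bar x_0)$ occurs in the body. A *program* $\Sigma$ is a finite set of rules. Predicates that occur in heads are *intensional*, and the others are *extensional*. Input databases use only extensional predicates. A *query* is a pair $Q=(\Sigma,R)$ with $R$ intensional. It is *linear* if each rule body has at most one intensional atom.

**Proof Trees.** A *proof tree* of a fact $\alpha$ w.r.t. $D$ and $\Sigma$ is a finite rooted tree labeled with facts. Its root is labeled $\alpha$ and its leaves are labeled with facts of $D$. Each inner node and its children carry the head and the body atoms of a ground instance of a rule.

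**The Exponential Time Hypothesis.** ETH asserts that, for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. By the sparsification lemma [16], it implies the same assertion with $\nu$ counting clauses.

## 3 Why-Provenance for Datalog

The *support* of a proof tree is the set of its leaf labels. A proof tree is *unambiguous* if any two nodes with the same label have isomorphic subtrees.

**Definition 3.1 (Why-Provenance [7, 8]).** For $Q=(\Sigma,R)$, the family $\mathsf{why}_{\mathsf{ALL}}(\bar t,D,Q)$ consists of the supports of all proof trees of $R(\bar t)$ w.r.t. $D$ and $\Sigma$. The family $\mathsf{why}_{\mathsf{UN}}(\bar t,D,Q)$ consists of the supports of the unambiguous ones. We call their members *explanations*.

All our lower bounds use the following query.

**Example 3.2.** Let $Q^\circ$ be the linear query with answer predicate $A$ and rules
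$$A(x,y)\ \text{:–}\ S(x,y),\qquad A(x',y')\ \text{:–}\ A(x,y),\,E(x,z,x'),\,F(y,z,y').$$
View $E$ and $F$ as edge-labeled graphs. A proof tree starts from a pair in $S$ and follows two walks with the same label sequence, one in each graph. Its support consists of the starting fact and the edges of both walks.

The $A$-nodes lie on one branch, so their subtrees have different sizes. The tree is therefore unambiguous exactly when no pair $(x,y)$ is visited twice.

## 4 Diverse Why-Provenance

The *distance* between two explanations is $d(X,Y)=|X\triangle Y|$. The *diversity* of $\mathcal S=\{D_1,\dots,D_k\}$ is
$$\delta(\mathcal S)=\sum_{i<j}d(D_i,D_j).$$

Fix a query $Q$ and $\star\in\{\mathsf{ALL},\mathsf{UN}\}$. The problem $\star\text{-}\mathsf{DiverseWhyProvenance}[Q]$ takes $D$, $\bar t$ and $k$, and asks for a $k$-element subset of $\mathsf{why}_\star(\bar t,D,Q)$ of maximum diversity. We write $n=|D|$. Since the output has $k$ members, we take $k$ in unary.

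A *$\beta$-approximation algorithm* fails if there are fewer than $k$ explanations. Otherwise, it returns $k$ distinct explanations whose diversity is at least the optimum divided by $\beta(n)$. This is the definition of [9], with a ratio that may depend on $n$.

**Theorem 4.1.** *Fix $k\ge2$ and $\star\in\{\mathsf{ALL},\mathsf{UN}\}$.*

1. *Unless $\mathrm P=\mathrm{NP}$, the problem $\star\text{-}\mathsf{DiverseWhyProvenance}[Q^\circ]$ has no polynomial-time $n^{1-\varepsilon}$-approximation algorithm for any $\varepsilon\in(0,1)$.*
2. *Unless ETH fails, it has no polynomial-time $\beta$-approximation algorithm with $\beta(n)=o(n/\log n)$.*
3. *Deciding whether $|\mathsf{why}_{\mathsf{UN}}(\bar t,D,Q^\circ)|\ge k$ is NP-hard. Thus, unless $\mathrm P=\mathrm{NP}$, no ratio is achievable in polynomial time for $\star=\mathsf{UN}$.*

*Items (1) and (2) hold even on inputs promised to have at least $k$ explanations.*

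For arbitrary proof trees, item (2) is tight.

**Theorem 4.2.** *For every Datalog query $Q$ and every constant $\gamma>0$, the problem $\mathsf{ALL}\text{-}\mathsf{DiverseWhyProvenance}[Q]$, with $k$ part of the input, has a polynomial-time approximation algorithm whose ratio is $\max\{1,\gamma n/\log n\}$ for $n\ge2$.*

The same constructions answer Question 3.

**Corollary 4.3.** *For every fixed $k\ge2$, Theorems 4.1 and 4.2 remain true when diversity is defined as $\min_{i<j}d(D_i,D_j)$.*

## 5 Automata Encodings of Why-Provenance

A reduction has to store its instance in the database. Those facts also count towards the distance between explanations, and could conceal the gap that we want to create. We therefore force every proof tree to use all of them.

### 5.1 Automata and Tours

Let $M$ be a deterministic automaton with a partial transition function and $|M|\ge1$ transitions. It has an initial state $q_0$ and one final state $q_f$, which is reachable from $q_0$. Let $G$ be a directed edge-labeled graph with a distinguished vertex $v_0$.

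A *tour* is a walk in $G$ from $v_0$ to $v_0$ whose label sequence takes $M$ from $q_0$ to $q_f$. It is *simple* if the pairs (state, vertex) visited along it, including $(q_0,v_0)$, are distinct. Let $D_G$ contain a fact $F(v,a,v')$ for each edge of $G$, and let $D_\rho\subseteq D_G$ contain those for the edges of a tour $\rho$.

**Lemma 5.1.** *Given $M$ and $G$, one can construct in polynomial time a database $D_0$, disjoint from $D_G$ and with $O(|M|^2)$ facts, such that for $D=D_0\cup D_G$ and $\bar t=(q_f,v_0)$,*
$$\begin{aligned}
\mathsf{why}_{\mathsf{ALL}}(\bar t,D,Q^\circ)&=\{D_0\cup D_\rho\mid\rho\text{ is a tour}\},\\
\mathsf{why}_{\mathsf{UN}}(\bar t,D,Q^\circ)&=\{D_0\cup D_\rho\mid\rho\text{ is a simple tour}\}.
\end{aligned}$$

### 5.2 Selection Formulas

Our explanations will differ in the facts that they omit. We describe the possible omissions by formulas.

**Definition 5.2 (Selection Formula).** Let $U\subseteq\Gamma^h$ be a non-empty set of words of length $h\ge1$ over an alphabet $\Gamma$. A *test* is a set $W\subseteq U$, represented by a complete deterministic automaton over $\Gamma$ that accepts a word $w\in U$ iff $w\in W$. A *selection formula* $\Phi$ is built from tests using $\wedge$ and $\vee$.

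A set $I\subseteq U$ *satisfies* a test $W$ if $I\subseteq W$. Satisfaction extends to $\wedge$ and $\vee$ as usual. The *value* $\mathsf{val}(\Phi)$ is the largest size of a set that satisfies $\Phi$. The *size* $\|\Phi\|$ is the number of test occurrences in $\Phi$ times the largest number of transitions of their automata.

**Proposition 5.3.** *Fix $k\ge2$. Given $U$ as a list and $\Phi$, one can construct in polynomial time a database $D$ and a tuple $\bar t$ such that:*

1. *$|U|\le|D|=O(h|U|+\|\Phi\|^2)$;*
2. *$\mathsf{why}_{\mathsf{ALL}}(\bar t,D,Q^\circ)=\mathsf{why}_{\mathsf{UN}}(\bar t,D,Q^\circ)$;*
3. *any two explanations have distance at most $2(\mathsf{val}(\Phi)+1)$, and there are $k$ explanations that pairwise have exactly this distance.*

The database stores $U$ only once, and all tests scan that copy. Hence $|D|=\Theta(|U|)$ whenever $h$ is constant and $\|\Phi\|^2=O(|U|)$. The sharp bound depends on this.

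## 6 Inapproximability of Diverse Why-Provenance

We now construct a formula whose value is linear in $|U|$ if a given graph has a clique of size $\ell$, and logarithmic otherwise.

**Two Known Results.** A distribution has *min-entropy* at least $x$ if no value has probability above $2^{-x}$. The following is a weak form of the somewhere-condenser theorem.

**Theorem 6.1 ([4, 20, 23]).** *For every $\theta\in(0,1)$ there are an integer $c$ and a real $\eta>0$ with the following property. For all sufficiently large $b$, there are $m\ge\eta b$ and maps $C_1,\dots,C_c:\{0,1\}^b\to\{0,1\}^m$, uniformly computable in time polynomial in $b$, such that, whenever $Z$ has min-entropy at least $\theta b$, the tuple $(C_1(Z),\dots,C_c(Z))$ is within total variation distance $1/2$ of a convex combination of distributions that each have a coordinate of min-entropy at least $0.9m$.*

For an odd prime $p$, let $\chi$ be the quadratic character of $\mathbb F_p$. It is $0$ at zero, $1$ on non-zero squares, and $-1$ elsewhere.

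**Theorem 6.2 (Weil; see [17, Theorem 5.41]).** *If $g\in\mathbb F_p[x]$ is monic, squarefree and non-constant, then*
$$\Big|\sum_{x\in\mathbb F_p}\chi(g(x))\Big|\le(\deg g-1)\sqrt p.$$

**The Universe.** Fix $\ell\ge3$. Let $H$ be a simple undirected graph on $V=\{0,\dots,N-1\}$, where $N=2^b$ is sufficiently large in terms of $\ell$. Take the maps of Theorem 6.1 for $\theta=1/\ell$, and a prime $p$ with $2^m<p\le2^{m+1}$. Reading bit strings as integers, we regard each $C_i$ as a map $V\to\mathbb F_p$.

Let $e$ be the least integer with $p^e\ge N^{22}$. Let $\mathcal F$ be the set of monic irreducible polynomials of degree $e$ over $\mathbb F_p$, and put
$$U=\mathcal F\times\{-1,1\}^{[\ell]\times[c]}.$$
We write $(f,\sigma)\in U$ as a word of length $h=e+2$: the coefficients of $f$, starting with the leading one, followed by $\sigma$ as a single letter.

**The Tests.** For $j\in[\ell]$, $i\in[c]$, $x\in\mathbb F_p$ and $a\in V$, define
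$$W_{j,i,x}=\{(f,\sigma)\in U\mid\sigma_{j,i}=\chi(f(x))\},\qquad
\Psi_{j,a}=\bigwedge_{i\in[c]}W_{j,i,C_i(a)}.$$
A set that satisfies $\Psi_{j,a}$ proposes $a$ as the $j$-th vertex of a clique. We will show that a set of size at least a suitable multiple of $\log N$ proposes fewer than $N^{1/\ell}$ vertices for each $j$.

**The Formula.** Let $\mathcal R$ consist of the first $J=\lceil\ell bN^{2/\ell}\rceil$ primes. Define
$$\Phi_H=\bigwedge_{r\in\mathcal R}\ \ \bigvee_{z\in\mathbb Z_r^{\ell}}\ \ \bigwedge_{1\le j<j'\le\ell}\ \ \bigvee_{\substack{(a,a')\text{ adjacent in }H\\ a\equiv z_j,\ a'\equiv z_{j'}\ (\mathrm{mod}\ r)}}\big(\Psi_{j,a}\wedge\Psi_{j',a'}\big),$$
where an empty disjunction stands for the test $\emptyset$. When few vertices are proposed, some prime $r$ separates them. A vector $z$ of residues then names at most one proposed vertex for each $j$, and the inner conjunction checks that these vertices form a clique.

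**Proposition 6.3.** *There is an absolute constant $c_0$ such that, for every $\ell\ge3$, there is a constant $\kappa$ for which the following hold whenever $N$ is sufficiently large.*

1. *We have $h\le\kappa$, $\ N^{22}/\kappa\le|U|\le\kappa N^{24}$, and $\|\Phi_H\|\le\kappa N^{11}$. Both $U$ and $\Phi_H$ can be constructed in time $\kappa N^{c_0}$.*
2. *If $H$ has a clique of size $\ell$, then $\mathsf{val}(\Phi_H)\ge|U|/\kappa$.*
3. *Otherwise, $\mathsf{val}(\Phi_H)\le\kappa\log N$.*

The exponents in item (1) do not depend on $\ell$, and a ratio $o(n/\log n)$ eventually overcomes every constant $\kappa$. Such a ratio would therefore detect cliques of every fixed size with one polynomial exponent, which ETH forbids.

## 7 Approximation Algorithm for Diverse Why-Provenance

We compute a polynomial-size pool of explanations that contains a good solution, and then choose from the pool.

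**Union Grammars.** A *union grammar* over $D$ has finitely many nonterminals, and productions of the forms $P\to X$ with $X\subseteq D$, and $P\to P'P''$. It defines the least families $L(P)$ such that a production of the first form puts $X$ in $L(P)$, and one of the second form puts $X'\cup X''$ in $L(P)$ for all $X'\in L(P')$ and $X''\in L(P'')$.

The ground instances of a Datalog program give such a grammar for the supports of its proof trees. We need the following auxiliary fact to return *distinct* explanations.

**Lemma 7.1.** *Given a union grammar over $D$, a nonterminal $P$ and an integer $k$, one can list $\min\{k,|L(P)|\}$ distinct members of $L(P)$ in time polynomial in $k$, $|D|$ and the size of the grammar.*

**The Algorithm.** The algorithm has a block size $s\ge1$ as a parameter.

> **Algorithm 1:** $\mathsf{BlockApprox}[s]$
>
> 1. Partition $D$ into $\lceil n/s\rceil$ blocks of at most $s$ facts. Set $\mathcal P:=\emptyset$.
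> 2. For each block $B$ and each $Z\subseteq B$, list $k$ distinct explanations $X$ with $X\cap B=Z$, or all of them if there are fewer. Add them to $\mathcal P$.
> 3. If $|\mathcal P|<k$, return **fail**.
> 4. Choose $k$ members of $\mathcal P$ one at a time, each time taking a new member with the largest total distance to those already chosen. Return them.

**Proposition 7.2.** *For every fixed query $Q$, $\mathsf{BlockApprox}[s]$ is a $2\lceil n/s\rceil$-approximation algorithm for $\mathsf{ALL}\text{-}\mathsf{DiverseWhyProvenance}[Q]$. It can be implemented in time $2^{O(s)}(nk)^{O(1)}$.*

## 8 Conclusion

Under ETH, the worst-case polynomial-time approximation threshold for diverse why-provenance over arbitrary proof trees is $n/\log n$ in data complexity. Two rules and two requested explanations already attain it. Unless $\mathrm P=\mathrm{NP}$, the solver calls in the 2-approximation of [9] cannot in general be replaced by a polynomial-time procedure, and for unambiguous proof trees even feasibility is intractable. These are worst-case statements and are consistent with the good experimental results of [9].

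It would be interesting to classify the recursive queries that admit a constant ratio. For the minimum distance, our upper bound requires fixed $k$, and we leave the case of unbounded $k$ open.

## References

[1] S. Abiteboul, R. Hull, V. Vianu. *Foundations of Databases*. Addison-Wesley, 1995.

[2] N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3, 1992.

[3] P. Austrin, I. O. Bercea, M. Goswami, N. Limaye, A. Srinivasan. Algorithms for the Diverse-$k$-SAT problem: the geometry of satisfying assignments. arXiv:2408.03465.

[4] B. Barak, G. Kindler, R. Shaltiel, B. Sudakov, A. Wigderson. Simulating independence: new constructions of condensers, Ramsey graphs, dispersers, and extractors. *J. ACM* 57, 2010.

[5] B. Birnbaum, K. J. Goldman. An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs. *Algorithmica* 55, 2009.

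[6] P. Buneman, S. Khanna, W.-C. Tan. Why and where: a characterization of data provenance. *ICDT*, 2001.

[7] M. Calautti, E. Livshits, A. Pieris, M. Schneider. The complexity of why-provenance for Datalog queries. *Proc. ACM Manag. Data* 2, 2024.

[8] M. Calautti, E. Livshits, A. Pieris, M. Schneider. Computing the why-provenance for Datalog queries via SAT solvers. *AAAI*, 2024.

[9] M. Calautti, M. Milani, A. Pieris. Diverse why-provenance for Datalog queries. arXiv:2610.24707, 2026.

[10] A. Cevallos, F. Eisenbrand, R. Zenklusen. Local search for max-sum diversification. *SODA*, 2017.

[11] P. Crescenzi, G. Rossi. On the Hamming distance of constraint satisfaction problems. *Theoret. Comput. Sci.* 288, 2002.

[12] S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10, 1980.

[13] M. L. Fredman, J. Komlós, E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM* 31, 1984.

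[14] M. M. Halldórsson. Approximations of weighted independent set and hereditary subset problems. *J. Graph Algorithms Appl.* 4, 2000.

[15] T. Hanaka, M. Kiyomi, Y. Kobayashi, Y. Kobayashi, S. Kumabe, K. Kurita, Y. Otachi. Frameworks to design approximation algorithms for finding diverse solutions in combinatorial problems. arXiv:2201.08940.

[16] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[17] R. Lidl, H. Niederreiter. *Finite Fields*, 2nd edition. Cambridge University Press, 1997.

[18] B. Lin. The parameterized complexity of the $k$-biclique problem. *J. ACM* 65, 2018.

[19] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.* 79, 2013.

[20] R. Raz. Extractors with weak random seeds. *STOC*, 2005.

[21] H. Seidl. Deciding equivalence of finite tree automata. *SIAM J. Comput.* 19, 1990.

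[22] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.* 21, 1992.

[23] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.

## A Proofs of Section 4

We derive the main results from the statements of Sections 5–7, which are proved independently in Appendices B–D.

### A.1 Proof of Theorem 4.1

Run a $\beta$-approximation algorithm on the instance of Proposition 5.3. This instance has at least $k$ explanations, and its optimum is $k(k-1)(\mathsf{val}(\Phi)+1)$ for both classes of proof trees. Dividing the diversity of the output by $k(k-1)$ gives a number $\xi$ with
$$\frac{\mathsf{val}(\Phi)+1}{\beta(n)}\ \le\ \xi\ \le\ \mathsf{val}(\Phi)+1.\tag{$*$}$$

**Item (1).** For every $\varepsilon'>0$, approximating the independence number $\alpha(H)$ of an $N$-vertex graph within $N^{1-\varepsilon'}$ is NP-hard [23]. Let $H$ have vertex set $V$ and at least one edge. Put $U=V^6$ and $W_{i,v}=\{w\in U\mid w_i\ne v\}$, and let
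$$\Phi=\bigwedge_{i\in[6]}\ \bigwedge_{\{u,v\}\text{ edge of }H}(W_{i,u}\vee W_{i,v}).$$
A set satisfies $\Phi$ iff each of its six coordinate projections is independent in $H$. Hence $\mathsf{val}(\Phi)=\alpha(H)^6$.

Each test has an automaton with $O(1)$ states and $O(N)$ transitions. Thus $\|\Phi\|=O(N^3)$ and $n=\Theta(N^6)$. For $\beta(n)=n^{1-\varepsilon}$, inequality $(*)$ shows that $\xi^{1/6}$ approximates $\alpha(H)$ within a factor $O(N^{1-\varepsilon})$. This is at most $N^{1-\varepsilon/2}$ for large $N$, so $\mathrm P=\mathrm{NP}$.

**Item (2).** Suppose that a polynomial-time algorithm has ratio $\beta(n)=o(n/\log n)$. Fix $\ell\ge3$. Given a graph $H$, add isolated vertices until its number $N$ of vertices is a power of two. Apply Propositions 6.3 and 5.3. With constants depending on $\ell$ and $k$, we have $\|\Phi_H\|^2=O(|U|)$, and hence
$$n=\Theta(|U|),\qquad n=O(N^{24}),\qquad\log n=\Theta(\log N).$$

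If $H$ has no clique of size $\ell$, then $(*)$ gives $\xi\le\kappa\log N+1$. If it has one, then
$$\xi\ge\frac{|U|}{\kappa\,\beta(n)}=\omega(\log N).$$
Comparing $\xi$ with $\kappa\log N+1$ therefore decides the question for all sufficiently large $N$. Smaller graphs are handled by exhaustive search. Consequently, there is a constant $c_1$, independent of $\ell$, such that for each $\ell\ge 3$ cliques of size $\ell$ can be detected in time $O(N^{c_1})$.

The standard reduction from 3-SAT now contradicts ETH. Split a formula with $\nu$ clauses into $\ell$ groups of at most $\lceil\nu/\ell\rceil$ clauses. Create a vertex for each group and each assignment to its variables that satisfies it. Join two vertices if they belong to different groups and their assignments are consistent. This graph has at most $\ell\,8^{\lceil\nu/\ell\rceil}$ vertices, and it has a clique of size $\ell$ iff the formula is satisfiable. Taking $\ell$ large solves 3-SAT in time $O(2^{\varepsilon\nu})$ for any prescribed $\varepsilon>0$.

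**Item (3).** Given a directed graph $H$ and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-hard to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [12]. Neither path can use an arc $(s_1,t_2)$, so we may assume that this arc is present. Give the arcs distinct names $a_1,\dots,a_r$.

The states of $M$ are the vertices of $H$ and $r$ new states, one of which is $q_0$. The final state is $t_2$. The transitions are:

- a path through the new states, from $q_0$ to $s_1$, that spells $a_1\cdots a_r$;
- the arcs of $H$, each labeled with its name;
- a transition from $t_1$ to $s_2$ with a new label $\diamond$;
- $k-2$ transitions from $s_1$ to $t_2$ with new labels $b_1,\dots,b_{k-2}$.

This automaton is deterministic. Let $G$ have the single vertex $v_0$, with one loop for each label. Simple tours then correspond to simple paths of $M$ from $q_0$ to $t_2$.

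Every such path uses all of $a_1,\dots,a_r$. Its set of further labels is $\emptyset$, some $\{b_i\}$, or $\{\diamond\}$, since a simple path that uses $b_i$ goes directly from $s_1$ to $t_2$. The first $k-1$ possibilities always occur. The last occurs iff some simple path from $s_1$ to $t_2$ uses the transition $\diamond$, that is, iff the two disjoint paths exist.

By Lemma 5.1, there are $k$ explanations relative to unambiguous proof trees if the paths exist, and $k-1$ otherwise. An approximation algorithm must fail in exactly the second case. ∎

### A.2 Proof of Theorem 4.2

Apply Proposition 7.2 with $s=\lceil(4/\gamma)\log n\rceil$. The running time is polynomial. If $n\ge2$ and $\gamma n/\log n\ge4$, the ratio is
$$2\lceil n/s\rceil\le\frac{\gamma n}{2\log n}+2\le\frac{\gamma n}{\log n}.$$
In the remaining cases, $n$ is bounded by a constant. Steps 1 and 2 with $s=n$ then list all explanations, and exhaustive search solves the problem exactly. ∎

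### A.3 Proof of Corollary 4.3

For the minimum distance, the instance of Proposition 5.3 has optimum $2(\mathsf{val}(\Phi)+1)$. Half the value of an approximate solution thus satisfies $(*)$, and the proof of Theorem 4.1 applies unchanged.

For the upper bound, keep $s$ as in A.2. In step 2, let $B$ range over all unions of at most $\binom k2$ blocks. Replace step 4 by exhaustive search over the $k$-element subsets of $\mathcal P$. For fixed $k$ there are polynomially many sets $B$, each of size $O(\log n)$, so the implementation in D.2 takes polynomial time.

Let $D_1,\dots,D_k$ be optimal. For each pair $i<j$, choose a block containing at least a $1/\lceil n/s\rceil$ fraction of $D_i\triangle D_j$. Let $B$ be the union of the chosen blocks. As in D.2, the pool contains distinct $D'_1,\dots,D'_k$ with $D'_i\cap B=D_i\cap B$. Then
$$d(D'_i,D'_j)\ge d(D_i,D_j)/\lceil n/s\rceil\qquad\text{for all }i<j.$$
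The ratio is therefore at most $\lceil n/s\rceil$, and we conclude as in A.2. ∎

## B Proofs of Section 5

### B.1 Proof of Lemma 5.1

Delete the unreachable states of $M$. At most $|M|+1$ states remain. Add a transition from every state to $q_0$, labeled with a new letter $\#$. The resulting automaton $M'$ is deterministic and has at most $2|M|+1$ transitions.

For each state $q$, let $u_q$ be a shortest word leading from $q_0$ to $q$. Let $u$ be the concatenation of the words $u_q\,a\,\#$ over all transitions $(q,a,q')$ of $M'$. It has length $O(|M|^2)$. When $M'$ reads $u$ from $q_0$, it uses every transition and ends in $q_0$.

Attach to $G$ a path that spells $u$, starts at a vertex $v_*$, and ends at $v_0$. All its vertices except $v_0$ are new. The database $D_0$ consists of $S(q_0,v_*)$, the $F$-facts of this path, and a fact $E(q,a,q')$ for each transition of $M'$.

By Example 3.2, proof trees of $A(q_f,v_0)$ correspond to pairs of equally labeled walks from $(q_0,v_*)$ to $(q_f,v_0)$. Each new vertex has exactly one outgoing edge, so the label sequence starts with $u$. By determinism, this prefix uses all of $D_0$ and ends at $(q_0,v_0)$. The rest of the walk stays in $G$, where $\#$ does not occur, and so it is a tour $\rho$. Conversely, every tour extends the prefix to a proof tree. Its support is $D_0\cup D_\rho$.

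The pairs visited before $(q_0,v_0)$ have distinct second components, and these are never visited again. Hence the proof tree is unambiguous iff $\rho$ is simple. ∎

### B.2 Proof of Proposition 5.3

Rewrite $\Phi$ with binary connectives, keeping the same test occurrences. Define its family of *outcomes* by
$$\begin{aligned}
\mathcal O(W)&=\{W\},\\
\mathcal O(\Phi_1\vee\Phi_2)&=\mathcal O(\Phi_1)\cup\mathcal O(\Phi_2),\\
\mathcal O(\Phi_1\wedge\Phi_2)&=\{I_1\cap I_2\mid I_1\in\mathcal O(\Phi_1),\ I_2\in\mathcal O(\Phi_2)\}.
\end{aligned}$$
By induction, a set satisfies $\Phi$ iff it is contained in an outcome. Thus $\mathsf{val}(\Phi)$ is the largest size of an outcome.

**The Graph.** We use new letters $\mathsf L,\mathsf R,\mathsf{end},\tau_1,\dots,\tau_k$ and $\langle0\rangle,\dots,\langle k\rangle$. At $v_0$ there are loops labeled $\mathsf L,\mathsf R,\tau_1,\dots,\tau_k$.

There is also a *track*, which leaves $v_0$ and runs through new vertices. For each $w\in U$ in turn, it has a path spelling $w$, followed by $k+1$ parallel edges labeled $\langle0\rangle,\dots,\langle k\rangle$. We call these the *edges of $w$*. A final edge labeled $\mathsf{end}$ returns to $v_0$. In total, $G$ has $(h+k+1)|U|+k+3$ edges.

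**Sweeps.** We assemble $M$ from components. Each has an entry state and an exit state, and its exit has no outgoing transitions.

For a test $W$ and $i\in[k]$, the component $\mathsf{Sweep}(W,i)$ is a fresh copy of the automaton of $W$, with its initial state as the entry. We add:

- a transition labeled $\langle0\rangle$ from each accepting state to the entry;
- a transition labeled $\langle i\rangle$ from each non-accepting state to the entry;
- a transition labeled $\mathsf{end}$ from the entry to a new exit.

Starting at the entry and at $v_0$, exactly one move is possible at each step. The walk goes once around the track and reaches the exit at $v_0$. For each $w\in U$, it takes the $\langle0\rangle$-edge of $w$ if $w\in W$, and the $\langle i\rangle$-edge otherwise.

**The Automaton.** Define components $M_i(\Phi)$ recursively. For a test $W$, use $\mathsf{Sweep}(W,i)$. For a conjunction, concatenate the two components by identifying the first exit with the second entry. For a disjunction, identify the two exits, and add a new entry with transitions labeled $\mathsf L$ and $\mathsf R$ to the two old entries. These operations preserve determinism.

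By induction, the outcomes of $\Phi$ are exactly the sets
$$\{w\in U\mid\text{the }\langle i\rangle\text{-edge of }w\text{ is not used}\}$$
that arise from passages through $M_i(\Phi)$ starting at $v_0$.

The automaton $M$ has one branch for each $i\in[k]$. Starting from $q_0$, branch $i$ reads $\tau_i\,\mathsf L\,\mathsf R$. It then passes through $\mathsf{Sweep}(U,i)$, through $\mathsf{Sweep}(\emptyset,j)$ for each $j\in[k]\setminus\{i\}$, and finally through $M_i(\Phi)$. The exits of all branches are identified with $q_f$.

The tests $U$ and $\emptyset$ have one-state automata. A complete automaton has at least as many transitions as states, and at least $|\Gamma|$ transitions. Hence $|M|=O(\|\Phi\|)$ for fixed $k$. Applying Lemma 5.1 gives $D$ and $\bar t$, and proves item (1).

**The Explanations.** The components are connected acyclically, and a passage through a sweep repeats no vertex before reaching its exit. Every tour is therefore simple, which proves item (2).

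Consider a tour through branch $i$. It uses every edge of $G$ except the loops $\tau_j$ with $j\ne i$ and the $\langle i\rangle$-edges of the words in some outcome $I$. Call the resulting explanation $D_{i,I}$. Every pair $(i,I)\in[k]\times\mathcal O(\Phi)$ occurs, and
$$d(D_{i,I},D_{i',I'})=\begin{cases}|I\triangle I'|&\text{if }i=i',\\ 2+|I|+|I'|&\text{if }i\ne i'.\end{cases}$$
Both expressions are at most $2(\mathsf{val}(\Phi)+1)$. For a largest outcome $I$, all pairs among $D_{1,I},\dots,D_{k,I}$ attain this bound. This proves item (3). ∎

## C Proofs of Section 6

### C.1 Proof of Proposition 6.3

Throughout this proof, constants hidden in $O(\cdot)$ may depend on $\ell$, and $N$ is sufficiently large in terms of $\ell$. Since $m\ge\eta b$, the number $m$ is then large as well. We first extract what we need from Theorems 6.1 and 6.2.

**Lemma C.1.** *If $Y\subseteq V$ and $|C_i(Y)|\le2^{0.8m}$ for all $i\in[c]$, then $|Y|<N^{1/\ell}$.*

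*Proof.* Otherwise, a uniform element $Z$ of $Y$ has min-entropy at least $b/\ell$. The tuple $(C_1(Z),\dots,C_c(Z))$ lies in $C_1(Y)\times\dots\times C_c(Y)$ with probability 1. A distribution with a coordinate of min-entropy at least $0.9m$ gives this product probability at most $2^{-0.1m}<1/2$. So does every convex combination of such distributions. This contradicts Theorem 6.1. ∎

Applied to $Y=V$, the lemma shows that $2^{0.8m}<N$. Therefore
$$N^\eta\le p\le2N^{5/4}\le N^2.$$
By the choice of $e$, it follows that
$$11\le e\le22/\eta+1\qquad\text{and}\qquad N^{22}\le p^e\le N^{24}.$$
In particular, the polynomials in $\mathcal F$ are irreducible of degree at least 2. They have no roots in $\mathbb F_p$, so $\chi(f(x))\in\{-1,1\}$ for all $f\in\mathcal F$ and $x\in\mathbb F_p$.

**Lemma C.2.** *Let $f_1,\dots,f_{m+1}\in\mathcal F$ be distinct, and let $\zeta\in\{-1,1\}$. At most $2^{0.8m}$ elements $x\in\mathbb F_p$ satisfy $\chi(f_u(x))=\zeta$ for all $u\in[m+1]$.*

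*Proof.* The number of such elements is
$$2^{-(m+1)}\sum_{x\in\mathbb F_p}\ \prod_{u=1}^{m+1}\big(1+\zeta\chi(f_u(x))\big).$$
Expand the product. The constant term contributes $p$ to the sum. Each other term contributes $\pm\sum_x\chi(g(x))$, where $g$ is a product of distinct monic irreducible polynomials and has degree at most $(m+1)e$. By Theorem 6.2, the number is at most
$$p/2^{m+1}+(m+1)e\sqrt p\ \le\ 1+(m+1)e\,2^{(m+1)/2}.$$
Since $e$ is bounded in terms of $\ell$, this is at most $2^{0.8m}$ for large $m$. ∎

We now prove the three items, taking $\kappa$ large enough for all of them.

**Size and Running Time.** We have $h=e+2=O(1)$. The standard count of monic irreducible polynomials [17] gives
$$\frac{p^e}{2e}\le\frac{p^e-2p^{e/2}}{e}\le|\mathcal F|\le p^e.$$
Since $|U|=2^{\ell c}|\mathcal F|$, the bounds on $|U|$ follow.

The automaton for $W_{j,i,x}$ evaluates $f(x)$ by Horner's rule. Its states are the elements of $\mathbb F_p$, an accepting sink and a rejecting sink. It starts at $0$, and on a coefficient $a$ it moves from $y$ to $xy+a$. On a letter $\sigma$, it moves from $y$ to the accepting sink if $\sigma_{j,i}=\chi(y)$, and to the rejecting sink otherwise. It has $(p+2)(p+2^{\ell c})=O(N^4)$ transitions.

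For large $J$, the first $J$ primes are at most $J^2$. The number of test occurrences in $\Phi_H$ is thus at most
$$J\cdot J^{2\ell}\cdot\ell^2\cdot N^2\cdot2c=O\big(b^{2\ell+1}N^{6+2/\ell}\big)=O(N^7),$$
where the last step uses $\ell\ge3$. Hence $\|\Phi_H\|=O(N^{11})$.

The primes and the set $\mathcal F$ can be found by trial division. As $p^e\le N^{24}$, this takes polynomial time with an exponent independent of $\ell$. Tabulating the maps $C_i$ takes $N$ times a polynomial in $b$, which is $O(N^2)$. Writing out $U$ and $\Phi_H$ also takes polynomial time with an absolute exponent. This proves item (1).

**Completeness.** Let $a_1,\dots,a_\ell$ form a clique. For $f\in\mathcal F$, define $\sigma^f_{j,i}=\chi(f(C_i(a_j)))$, and let
$$I=\{(f,\sigma^f)\mid f\in\mathcal F\}.$$
Then $I$ satisfies $\Psi_{j,a_j}$ for every $j$. For each $r\in\mathcal R$, choose $z_j=a_j\bmod r$, and choose $(a_j,a_{j'})$ in each innermost disjunction. These choices show that $I$ satisfies $\Phi_H$. Since $|I|=|U|/2^{\ell c}$, item (2) follows.

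**Soundness.** Suppose that $I$ satisfies $\Phi_H$ and $|I|\ge2^{\ell c}(m+1)$. We show that $H$ has a clique of size $\ell$. Since $m+1\le2\log N$, this proves item (3).

By the pigeonhole principle, there are one $\sigma$ and distinct $f_1,\dots,f_{m+1}$ with $(f_u,\sigma)\in I$ for all $u$. For $j\in[\ell]$, let
$$Y_j=\{a\in V\mid I\text{ satisfies }\Psi_{j,a}\}.$$
If $a\in Y_j$, then $\chi(f_u(C_i(a)))=\sigma_{j,i}$ for all $u$ and $i$. Lemma C.2 gives $|C_i(Y_j)|\le2^{0.8m}$ for each $i$. Lemma C.1 then gives $|Y_j|<N^{1/\ell}$.

We next separate the elements of each $Y_j$ modulo a prime, as in [13]. There are at most $\ell N^{2/\ell}/2$ unordered pairs of distinct vertices that lie in a common $Y_j$. The difference of such a pair is a positive integer below $2^b$, so it has at most $b$ prime divisors. Thus fewer than $J$ primes divide one of these differences. Choose $r\in\mathcal R$ that divides none. Reduction modulo $r$ is then injective on every $Y_j$.

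The set $I$ satisfies the conjunct of $\Phi_H$ for this $r$, say by the choice $z\in\mathbb Z_r^\ell$. As $I$ is non-empty, it does not satisfy an empty disjunction. Hence, for all $j<j'$, there are adjacent vertices $a\in Y_j$ and $a'\in Y_{j'}$ with residues $z_j$ and $z_{j'}$.

By injectivity, $Y_j$ contains only one vertex $a_j$ with residue $z_j$. All pairs that involve the index $j$ therefore use this same vertex. It follows that $a_1,\dots,a_\ell$ are pairwise adjacent. They are distinct because $H$ has no loops. ∎

## D Proofs of Section 7

### D.1 Proof of Lemma 7.1

Given $\mathcal K\subseteq L(P)$, we show how to find a member of $L(P)\setminus\mathcal K$ in polynomial time, or conclude that there is none. Starting from $\mathcal K=\emptyset$ and repeating this at most $k$ times proves the lemma.

Let
$$\mathcal T=\{D\}\ \cup\ \mathcal K\ \cup\ \{K\setminus\{\alpha\}\mid K\in\mathcal K,\ \alpha\in K\}.$$
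For $X\subseteq D$, let $\phi(X)\in\mathbb Q^{\mathcal T}$ have entry $1$ at $T$ if $X\subseteq T$, and entry $0$ otherwise. Then $\phi(X'\cup X'')$ is the coordinatewise product of $\phi(X')$ and $\phi(X'')$.

**Claim.** *If $\phi(X)$ lies in the span of $\phi(\mathcal K)$, then $X\in\mathcal K$.*

Write $\phi(X)=\sum_{K\in\mathcal K}\lambda_K\phi(K)$. The coordinate $D$ gives $\sum_K\lambda_K=1$. We can therefore choose an inclusion-minimal $K$ among those with $\lambda_K\ne0$. At the coordinate $K$, the right-hand side equals $\lambda_K\ne0$, so $X\subseteq K$. For each $\alpha\in K$, the right-hand side is $0$ at the coordinate $K\setminus\{\alpha\}$, so $X\not\subseteq K\setminus\{\alpha\}$. Hence $X=K$, which proves the claim.

**Computing a Spanning Family.** For every nonterminal $P_0$, maintain a family $\mathcal B(P_0)\subseteq L(P_0)$, initially empty. A *candidate* for $P_0$ is either

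- a set $X$ such that $P_0\to X$ is a production, or
- a union $X'\cup X''$ such that $P_0\to P'P''$ is a production, $X'\in\mathcal B(P')$ and $X''\in\mathcal B(P'')$.

While some $P_0$ has a candidate whose vector lies outside the span of $\phi(\mathcal B(P_0))$, add that candidate to $\mathcal B(P_0)$.

Each family receives at most $|\mathcal T|\le1+k(|D|+1)$ members. There are polynomially many candidates at each stage, and each span test is Gaussian elimination on a 0/1 matrix. The procedure thus takes polynomial time.

At termination, $\phi(X)$ lies in the span of $\phi(\mathcal B(P_0))$ for every $X\in L(P_0)$. We verify this by induction on the derivation of $X$. A production $P_0\to X$ makes $X$ itself a candidate. If $X=X'\cup X''$ arises from $P_0\to P'P''$, expand $\phi(X')$ and $\phi(X'')$ using the induction hypothesis. The coordinatewise product is bilinear, so $\phi(X)$ is a linear combination of vectors of candidates for $P_0$. All these vectors lie in the required span.

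If $\mathcal B(P)\not\subseteq\mathcal K$, we have found a new member of $L(P)$. Otherwise, $\phi(L(P))$ lies in the span of $\phi(\mathcal K)$, and the claim gives $L(P)=\mathcal K$. ∎

### D.2 Proof of Proposition 7.2

**Running Time.** Let $Q=(\Sigma,R)$. Introduce a nonterminal for each fact over the predicates of $\Sigma$ and the constants of $D$. Add $\alpha\to\{\alpha\}$ for each $\alpha\in D$. Add $\alpha_0\to\alpha_1\cdots\alpha_r$ for each ground rule instance with head $\alpha_0$ and body $\alpha_1,\dots,\alpha_r$. Make the latter productions binary using auxiliary nonterminals, including one that generates only the empty set.

For fixed $Q$, this union grammar has polynomial size. By induction on proof trees in one direction and on derivations in the other,
$$L(R(\bar t))=\mathsf{why}_{\mathsf{ALL}}(\bar t,D,Q).$$

For $B\subseteq D$, form a second grammar with nonterminals $(P,Z)$, where $Z\subseteq B$. Replace $P\to X$ by $(P,X\cap B)\to X$. Replace $P\to P'P''$ by all productions
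$$(P,Z'\cup Z'')\to(P',Z')\,(P'',Z''),\qquad Z',Z''\subseteq B.$$
The number of productions grows by a factor of at most $4^{|B|}$. Intersection with $B$ distributes over union, so
$$L((P,Z))=\{X\in L(P)\mid X\cap B=Z\}.$$
Applying Lemma 7.1 to each $(R(\bar t),Z)$ implements step 2 in time $2^{O(s)}(nk)^{O(1)}$. The pool has at most $\lceil n/s\rceil2^sk$ members, so the other steps obey the same bound.

**Correctness.** If there are fewer than $k$ explanations, the algorithm fails, as required. Otherwise, let $\mathcal S=\{D_1,\dots,D_k\}$ be optimal. Since the blocks partition $D$, some block $B$ satisfies
$$\sum_{i<j}|(D_i\triangle D_j)\cap B|\ \ge\ \frac{\delta(\mathcal S)}{\lceil n/s\rceil}.$$

For each $Z\subseteq B$, step 2 lists either $k$ explanations whose intersection with $B$ is $Z$, or all of them. It thus lists at least as many as $\mathcal S$ contains. Hence there are distinct $D'_1,\dots,D'_k\in\mathcal P$ with $D'_i\cap B=D_i\cap B$ for all $i$. In particular, the algorithm does not fail, and
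$$\delta(\{D'_1,\dots,D'_k\})\ \ge\ \frac{\delta(\mathcal S)}{\lceil n/s\rceil}.$$

In any finite metric space, the greedy rule of step 4 attains at least half the maximum diversity of a $k$-element subset [5]. The distance $d$ is a metric on $\mathcal P$. The output therefore has diversity at least $\delta(\mathcal S)/(2\lceil n/s\rceil)$. ∎
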